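# A Short Proof of Relative Deviation Margin Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the general relative deviation margin bound of Cortes, Mohri and Suresh (2020), for every $\alpha\in(1,2]$ and with better constants. The proof rests on one observation: the hyperbolic cosine of a relative deviation is convex. One application of Jensen's inequality therefore introduces the ghost sample, with no binomial estimate, no derivative computation and no case analysis. The same step yields the Rademacher complexity bound of that paper. It also gives the optimal leading constant in the classical inequality for families of sets.

## 1 Introduction

A margin bound controls the error of a real-valued classifier by the fraction of training points that it fails to classify with confidence $\rho$. A relative deviation bound scales the gap between true and empirical error by a power of the error, so that accurate classifiers receive stronger guarantees. Cortes, Mohri and Suresh (2020), hereafter CMS, proved bounds with both features for arbitrary hypothesis sets. Their main theorem is stated in terms of an expected $\ell_\infty$ covering number.

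The difficulty in such results is symmetrization. Without a normalization, Jensen's inequality replaces the true error $u$ by the error on a ghost sample. But the normalized gap $(u-v)/\sqrt{u+v}$ is not convex in $u$, and in general neither is its exponential.

Its square, however, is convex, and the hyperbolic cosine is a power series in the square with non-negative coefficients. We therefore use $\cosh$ in place of $\exp$. This costs nothing once random signs are introduced, since the two functions have the same expectation under a symmetric distribution.

The complete proof of the main theorem consists of Section 2 and the proof of Theorem 3 in Section 3. The remaining results are by-products: the Rademacher complexity bound of CMS (Section 4) and a sharp constant for families of sets (Section 5).

### 1.1 Previous work and our contributions

**Proofs based on the binomial inequality.** Relative deviation bounds go back to Vapnik and Chervonenkis. The standard proof is that of Anthony and Shawe-Taylor (1993), completed and extended to $\alpha<2$ by Cortes, Greenberg and Mohri (2019). Bartlett (1998) stated a margin version for $\alpha=2$, and CMS proved it for all $\alpha$. These proofs need the fact that a binomial variable with mean greater than one reaches its mean with probability at least $1/4$. That is a theorem in its own right (Greenberg and Mohri, 2014), with later proofs by Doerr (2018) and Pinelis (2021). *Our contribution:* we need no lower bound on any probability, and $\alpha$ enters only through a deterministic inequality. We keep the classical random exchange of sample points and the thresholding of a cover at $\rho/2$, as in Bartlett (1998) and CMS.

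**Proofs based on convexity.** The closest work, and the simplest earlier argument that we know, is that of Portier (2026). He proves the case $\alpha=2$ for families of sets, without margins, with leading constant $3/2$. His outline is also ours: Markov's inequality, Jensen's inequality, random signs and a sum over patterns. He applies it to
$$u\mapsto\exp\big(\lambda(u-v)/\sqrt{u+v}\big).$$
He shows that this function is convex when $\lambda\sqrt v\ge 7/9$, by computing two derivatives and then maximizing an auxiliary function. Because of that restriction, sets of empirical measure zero require a second symmetrization argument, and small deviations form a third case.

Earlier, Panchenko (2003) linearized a square-root normalization with the variational formula that we use in Lemma 1. He then transferred tail bounds through a separate comparison lemma. Catoni (2004) used $\cosh$ and Jensen's inequality to improve the variance term in a two-sample bound. He passed to the true error by integrating over the exponential parameter, which adds lower-order terms.

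*Our contribution:* we use a test function that is convex and monotone on the whole quadrant, for every $\lambda$, by inspection. This removes Portier's calculus lemma, his second symmetrization and his case distinctions. No comparison lemma is needed either.

**Rademacher complexity bounds.** CMS also introduced a peeling-based Rademacher complexity and proved a margin bound in terms of it. *Our contribution:* we keep their peeling and derive their bound from the same symmetrization lemma, for all $\alpha$ simultaneously.

## 2 Symmetrization

This section fixes the notation and proves the two lemmas behind all our bounds.

Let $\mathcal H$ be a non-empty set of functions from $\mathcal X$ to $\mathbb R$, and let $\mathcal D$ be a distribution on $\mathcal X\times\{-1,+1\}$. Let $S=(z_1,\dots,z_m)\sim\mathcal D^m$, with $z_i=(x_i,y_i)$. For $\rho\ge0$, define
$$R(h)=\mathbb P_{(x,y)\sim\mathcal D}[yh(x)\le0],\qquad 
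\widehat R_S(h)=\frac1m\sum_{i=1}^m1_{y_ih(x_i)\le0},\qquad
\widehat R^\rho_S(h)=\frac1m\sum_{i=1}^m1_{y_ih(x_i)<\rho}.$$
We write $t_+=\max(t,0)$ and set $0/0=0$. The variables $\sigma_1,\dots,\sigma_m$ are independent uniform signs, independent of the data. As usual, suprema over $\mathcal H$ and covering numbers are assumed measurable.

We study the single random variable
$$\Delta=\sqrt m\,\sup_{h\in\mathcal H}\frac{\big(R(h)-\widehat R^\rho_S(h)\big)_+}{\sqrt{R(h)+\widehat R^\rho_S(h)}}.$$
It controls every $h\in\mathcal H$ and every $\alpha\in(1,2]$ at once:
$$R(h)-\widehat R_S^\rho(h)\le R(h)^{1/\alpha}\left(\frac{2\Delta^2}{m}\right)^{1-1/\alpha}.\tag{1}$$
Indeed, if the left side $d$ is positive, then $d\le R(h)$ and $d^2\le 2R(h)\Delta^2/m$. With $q=\frac{\alpha}{\alpha-1}\ge2$, this gives $d^q=d^{q-2}d^2\le R(h)^{q-1}\cdot2\Delta^2/m$, which is (1).

**Lemma 1.** *For every $\lambda>0$, the function*
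$$F(u,v)=\cosh\left(\lambda\,\frac{(u-v)_+}{\sqrt{u+v}}\right)$$
*is convex on $[0,\infty)^2$, non-decreasing in $u$ and non-increasing in $v$.*

*Proof.* We have
$$Q(u,v):=\frac{(u-v)_+^2}{u+v}=\max_{0\le\theta\le1}\big[2\theta(u-v)-\theta^2(u+v)\big],$$
the maximum being attained at $\theta=(u-v)_+/(u+v)$. Each bracket is linear in $(u,v)$, non-decreasing in $u$ and non-increasing in $v$. Thus $Q\ge0$ has the three properties, and so does $F=\sum_{j\ge0}\lambda^{2j}Q^j/(2j)!$. ∎

Given a double sample $z_1^{2m}$, call a set $\mathcal B\subseteq[0,1]^{2m}$ *admissible* if for each $h\in\mathcal H$ some $b\in\mathcal B$ satisfies
$$1_{y_ih(x_i)\le0}\;\le\; b_i\;\le\;1_{y_ih(x_i)<\rho}\qquad(1\le i\le 2m).\tag{2}$$
For $b\in[0,1]^{2m}$, put
$$Z_b=\frac{\sum_{i=1}^m\sigma_i(b_{m+i}-b_i)}{\sqrt{\sum_{i=1}^{2m}b_i}}.$$

**Lemma 2.** *For each $z_1^{2m}$, let $\mathcal B=\mathcal B(z_1^{2m})$ be admissible. Then, for every $\lambda>0$,*
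$$\mathbb E\cosh(\lambda\Delta)\le\mathbb E_{z_1^{2m}\sim\mathcal D^{2m}}\,\mathbb E_\sigma\,\sup_{b\in\mathcal B}\cosh\big(\lambda(Z_b)_+\big).$$

*Proof.* Let $S'=(z_{m+1},\dots,z_{2m})$, so that $R(h)=\mathbb E_{S'}\widehat R_{S'}(h)$. Form $(S_\sigma,S'_\sigma)$ by exchanging $z_i$ and $z_{m+i}$ whenever $\sigma_i=-1$. Then
$$\begin{aligned}
\mathbb E\cosh(\lambda\Delta)
&=\mathbb E\sup_hF\big(mR(h),\,m\widehat R^\rho_S(h)\big)\\
&\le\mathbb E\sup_hF\big(m\widehat R_{S'}(h),\,m\widehat R^\rho_S(h)\big)&&\text{(Jensen's inequality in }S')\\
&=\mathbb E\sup_hF\big(m\widehat R_{S'_\sigma}(h),\,m\widehat R^\rho_{S_\sigma}(h)\big)&&\text{(same distribution).}
\end{aligned}$$
Given $h$, take $b$ as in (2). Let $u$ and $v$ be the sums of the $b_i$ over the indices placed in $S'_\sigma$ and in $S_\sigma$, respectively. Then $m\widehat R_{S'_\sigma}(h)\le u$ and $m\widehat R^\rho_{S_\sigma}(h)\ge v$. By monotonicity, the last value of $F$ is at most $F(u,v)=\cosh(\lambda(Z_b)_+)$. ∎

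The last step is pointwise in $z_1^{2m}$. We only use it through measurable upper bounds, so $\mathcal B$ need not be chosen measurably.

## 3 Relative deviation margin bounds – Covering numbers

We now apply Lemma 2 to a thresholded cover.

Let $h_\rho$ be $h$ clipped to $[-\rho,\rho]$, and let $\mathcal H_\rho=\{h_\rho:h\in\mathcal H\}$. The covering number $\mathcal N_\infty(\mathcal H_\rho,\frac\rho2,x_1^{2m})$ is the least size of a set $\mathcal C\subseteq\mathbb R^{2m}$ such that each $h\in\mathcal H$ has some $c\in\mathcal C$ with $\max_i|h_\rho(x_i)-c_i|<\rho/2$. Requiring the centers to come from $\mathcal H_\rho$ could only increase this number. Write
$$N=\mathbb E\big[\mathcal N_\infty(\mathcal H_\rho,\tfrac\rho2,x_1^{2m})\big].$$
The inequality defining a cover is strict, as in Anthony and Bartlett (1999). The theorem of CMS must be read this way, since ties make it false otherwise (Appendix A).

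Inequality (4) below is the main theorem of CMS, and (3) strengthens it.

**Theorem 3 (General relative deviation margin bound).** *Let $\rho\ge0$, $1<\alpha\le2$ and $\epsilon>0$. Then*
$$\mathbb P\Big[\exists h\in\mathcal H:\ R(h)-\widehat R_S^\rho(h)>\epsilon\,R(h)^{1/\alpha}\Big]\le2N\exp\left(-\frac{m\,\epsilon^{\frac\alpha{\alpha-1}}}4\right).\tag{3}$$
*In particular, for every $\tau>0$,*
$$\mathbb P\left[\sup_{h\in\mathcal H}\frac{R(h)-\widehat R^\rho_S(h)}{\sqrt[\alpha]{R(h)+\tau}}>\epsilon\right]\le4N\exp\left(-\frac{m^{\frac{2(\alpha-1)}\alpha}\epsilon^2}{2^{\frac{\alpha+2}\alpha}}\right).\tag{4}$$

*Proof.* We may assume $N<\infty$, which forces $\rho>0$. Fix $z_1^{2m}$ and a smallest cover $\mathcal C$. To each $c\in\mathcal C$ associate the vector $b$ with $b_i=1_{y_ic_i<\rho/2}$. These vectors form an admissible set. Indeed, if $c$ approximates $h_\rho$, then $y_ih(x_i)\le0$ implies $y_ic_i<\rho/2$, and $y_ih(x_i)\ge\rho$ implies $y_ic_i>\rho/2$.

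Since $(b_{m+i}-b_i)^2\le b_{m+i}+b_i$, we have $Z_b=\sum_i\sigma_ia_i$ with $\sum_ia_i^2\le1$. Using $\cosh t\le e^{t^2/2}$,
$$\mathbb E_\sigma\cosh\big(\lambda (Z_b)_+\big)\le\mathbb E_\sigma\cosh(\lambda Z_b)=\prod_{i=1}^m\cosh(\lambda a_i)\le e^{\lambda^2/2}.\tag{5}$$
Bounding the supremum in Lemma 2 by a sum gives $\mathbb E\cosh(\lambda\Delta)\le Ne^{\lambda^2/2}$. By Markov's inequality,
$$\mathbb P[\Delta>\lambda]\le\frac{Ne^{\lambda^2/2}}{\cosh(\lambda^2)}\le2Ne^{-\lambda^2/2}.\tag{6}$$
Let $w=m\epsilon^{\alpha/(\alpha-1)}$. By (1), the event in (3) implies $\Delta^2>w/2$, so (6) proves (3).

The event in (4) is contained in that of (3). Moreover, $m^{2(\alpha-1)/\alpha}\epsilon^2=w^{2(\alpha-1)/\alpha}\le1+w$ and $2^{(\alpha+2)/\alpha}\ge4$. The right side of (4) is therefore at least $4Ne^{-(1+w)/4}\ge2Ne^{-w/4}$. ∎

This completes the proof of the main theorem. Keeping the positive part in (5) removes the factor 2 as well.

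**Corollary 4.** *If $\lambda>0$ and $e^{\lambda^2/2}\ge2$, then $\mathbb P[\Delta>\lambda]\le Ne^{-\lambda^2/2}$.*

*Proof.* Let $s=e^{\lambda^2/2}$. Since $Z_b$ is symmetric, (5) gives
$$\mathbb E_\sigma\big[\cosh(\lambda(Z_b)_+)-1\big]=\tfrac12\,\mathbb E_\sigma\big[\cosh(\lambda Z_b)-1\big]\le\tfrac12(s-1).$$
Subtract 1 from both sides of Lemma 2, and then bound the supremum by a sum. This yields $\mathbb E[\cosh(\lambda\Delta)-1]\le N(s-1)/2$. For $s\ge2$, we have $\cosh(\lambda^2)-1\ge(s^2-2)/2\ge s(s-1)/2$. Markov's inequality now gives the bound $N/s$. ∎

**Corollary 5.** *Let $N<\infty$ and $0<\delta\le1/2$. With probability at least $1-\delta$, every $h\in\mathcal H$ and every $\alpha\in(1,2]$ satisfy*
$$R(h)\le\widehat R^\rho_S(h)+R(h)^{1/\alpha}\left(\frac{4\log(N/\delta)}m\right)^{1-1/\alpha}.$$

*Proof.* Take $\lambda^2=2\log(N/\delta)$ in Corollary 4 and apply (1). ∎

CMS state their high-probability bound with $\log(1/\delta)$, although inverting (4) gives $\log(4/\delta)$. Corollary 5 implies their stated form for $\delta\le1/2$.

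## 4 Relative deviation margin bounds – Rademacher complexity

In this section, the admissible set comes from a margin loss function.

Let $\rho>0$, and let $\phi$ satisfy $1_{t\le0}\le\phi(t)\le1_{t<\rho}$. CMS write the lower bound as $1_{t<0}$. The condition $\phi(0)=1$ is needed because a zero margin counts as an error, and all their examples satisfy it. Following CMS, define
$$\mathcal G=\{(x,y)\mapsto\phi(yh(x)):h\in\mathcal H\},\qquad
\mathcal G_k(S)=\Big\{g\in\mathcal G:\ 2^k\le1+\sum_{i=1}^mg(z_i)<2^{k+1}\Big\}.$$
Let $\widehat{\mathfrak R}_m(\mathcal G_k(S))=\mathbb E_\sigma\sup_{g\in\mathcal G_k(S)}\frac1m\sum_i\sigma_ig(z_i)$, with value 0 for an empty class. The peeling-based Rademacher complexity is
$$\mathfrak r_m(\mathcal G)=\max_{0\le k\le\log_2m}\ \log\mathbb E_S\exp\left(\frac{m^2\,\widehat{\mathfrak R}_m^2(\mathcal G_k(S))}{2^{k+5}}\right).$$

The following known inequality takes the place of (5). It is a form of the convex concentration inequality of Maurey (1991); see Vitale (1996) for the Gaussian counterpart.

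**Lemma 6.** *Let $A\subseteq\mathbb R^m$ be non-empty, with $\|a\|_2^2\le v$ for all $a\in A$. Then $W=\sup_{a\in A}\sum_i\sigma_ia_i$ satisfies $\mathbb Ee^W\le e^{\mathbb EW+v}$.*

**Theorem 7.** *Let $m\ge2$ and $0<\delta<1$. With probability at least $1-\delta$, every $h\in\mathcal H$ and every $\alpha\in(1,2]$ satisfy*
$$R(h)-\widehat R^\rho_S(h)\le20\,R(h)^{1/\alpha}\left(\frac{\mathfrak r_m(\mathcal G)+\log\log m+\log\frac{16}\delta}m\right)^{1-1/\alpha}.$$

Appendix B proves both statements. The theorem follows by applying Lemma 2 to the values of $\mathcal G$ and Lemma 6 to each class $\mathcal G_k(S)$. In place of 20, CMS have $16\sqrt2$ for a fixed $\alpha$ and $32\sqrt2$ for all $\alpha$ simultaneously.

## 5 Application

Let $\mathcal A$ be a non-empty countable family of measurable sets, and let $\mathbb S_{\mathcal A}(2m)$ be the largest number of patterns that it induces on $2m$ points. Let $P_m$ be the empirical measure of $m$ independent draws from $P$.

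The next inequality is classical with a factor 4 on the right. Portier (2026) lowered the factor to $3/2$ and asked whether that is optimal.

**Corollary 8.** *For every $\epsilon>0$,*
$$\mathbb P\Big[\exists A\in\mathcal A:\ P(A)-P_m(A)>\epsilon\sqrt{P(A)}\Big]\le\mathbb S_{\mathcal A}(2m)\,e^{-m\epsilon^2/4}.$$
*No universal leading factor smaller than 1 is possible.*

*Proof.* Take all labels equal to $+1$, $\rho=1$ and $\mathcal H=\{1-1_A:A\in\mathcal A\}$. Then $R(h)=P(A)$, $\widehat R_S^\rho(h)=P_m(A)$ and $N\le\mathbb S_{\mathcal A}(2m)$.

Suppose that $\mathbb S_{\mathcal A}(2m)\ge2$. The claim is trivial when $e^{m\epsilon^2/4}<2$. Otherwise it follows from (1) and Corollary 4 with $\lambda^2=m\epsilon^2/2$.

If $\mathbb S_{\mathcal A}(2m)=1$, then $\mathcal A$ consists of one set. Chernoff's bound for a binomial variable, $\mathbb P[\mathbb EX-X>t\sqrt{\mathbb EX}]\le e^{-t^2/2}$, then bounds the probability by $e^{-m\epsilon^2/2}$.

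For optimality, take one set with $P(A)=p$ and let $\epsilon=\sqrt p/2$. The left side is at least $(1-p)^m$, which tends to 1 as $p\to0$. ∎

## 6 Conclusion

With $\cosh$ as the test function, the relative deviation margin bound follows by the same steps as an unnormalized maximal inequality. The normalization and the margin are handled by the convexity and monotonicity in Lemma 1. The whole range of $\alpha$ follows from the case $\alpha=2$.

## Appendix A. Covering numbers and ties

The proof in CMS allows a cover to be at distance exactly $\rho/2$. With their definitions of $R$ and $\widehat R_S^\rho$, which are also ours, inequality (4) fails under that convention.

Let $x$ be uniform on $\{1,\dots,2m\}$ and let $y=+1$. Let $\mathcal H$ consist of all functions with values in $\{0,\rho\}$, together with the constant $\rho/2$. That constant alone would be a cover, so $N$ would equal 1. For any sample, the function equal to $\rho$ on the sample and to 0 elsewhere has $\widehat R^\rho_S(h)=0$ and $R(h)\ge1/2$. With $\alpha=2$, $\tau=1/4$ and $\epsilon=1/2$, inequality (4) would read $1\le4e^{-m/16}$. This is false for $m\ge23$.

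The problem is confined to ties. One may instead keep non-strict covers, take $\rho>0$, and count only $yh(x)<0$ as an error in $R$, in $\widehat R_S$ and in (2). The same vectors $b$ are then admissible, so our proof gives that version too.

## Appendix B. Relative deviation margin bounds – Rademacher complexity

**Proof of Lemma 6.** Since $\sigma$ takes finitely many values, we may assume by approximation that $A$ is finite. We prove by induction on $m$ that, for any finite non-empty family of vectors $(a_0,a_1,\dots,a_m)$,
$$\log\mathbb E\exp\max_a\Big(a_0+\sum_{i=1}^m(\sigma_ia_i-a_i^2)\Big)\le\mathbb E\max_a\Big(a_0+\sum_{i=1}^m\sigma_ia_i\Big).\tag{7}$$
The lemma follows by taking $a_0=0$.

For $m=0$, (7) is an equality. For $m\ge1$ and $s=\pm1$, let
$$f(s)=\mathbb E\max_a\Big(a_0+sa_m-a_m^2+\sum_{i=1}^{m-1}\sigma_ia_i\Big),\qquad d=\frac{f(1)-f(-1)}2.$$
Changing the sign of every $a_m$ if necessary, assume $d\ge0$. By the induction hypothesis, applied for each value of $\sigma_m$, the left side of (7) is at most
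$$\log\frac{e^{f(1)}+e^{f(-1)}}2=\frac{f(1)+f(-1)}2+\log\cosh d\le\frac{\big(f(1)+d^2\big)+f(-1)}2.$$
Let $a^*$, a function of $\sigma_1,\dots,\sigma_{m-1}$, attain the maximum in $f(1)$. Using it as a candidate in $f(-1)$ gives $d\le\mathbb Ea_m^*$, and hence $d^2\le\mathbb E(a_m^*)^2$. Therefore $f(1)+d^2$ is at most the right side of (7) conditioned on $\sigma_m=1$. Also, $f(-1)$ is at most that side conditioned on $\sigma_m=-1$. Averaging proves (7). ∎

**Proof of Theorem 7.** Let $B=\mathfrak r_m(\mathcal G)+\log\log m+\log(16/\delta)$. Note that $\mathfrak r_m(\mathcal G)\ge0$ and $B>1$. Define
$$T(S,\sigma)=\sup_{g\in\mathcal G}\frac{\big(\sum_{i=1}^m\sigma_ig(z_i)\big)_+}{\sqrt{1+\sum_{i=1}^mg(z_i)}}.$$

The vectors $b=(g(z_i))_{i\le2m}$, for $g\in\mathcal G$, form an admissible set. For $0\le s\le n$, we have
$$\frac s{\sqrt n}-\frac s{\sqrt{n+2}}\le\sqrt{n+2}-\sqrt n\le\sqrt2.$$
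Apply this with $n=\sum_ib_i$ and with $s$ the positive part of the numerator of $Z_b$. Splitting that numerator between the two samples gives
$$(Z_b)_+\le\sqrt2+T(S',\sigma)+T(S,-\sigma).$$
The last two terms have the same distribution. Lemma 2 and the Cauchy–Schwarz inequality thus yield
$$\mathbb E\cosh(\lambda\Delta)\le e^{\sqrt2\lambda}\,\mathbb Ee^{2\lambda T(S,\sigma)}.\tag{8}$$

Fix $S$. The classes $\mathcal G_k(S)$ with $0\le k\le K=\lfloor\log_2(m+1)\rfloor$ partition $\mathcal G$. For each non-empty class, put
$$W_k=2^{-k/2}\sup_{g\in\mathcal G_k(S)}\sum_{i=1}^m\sigma_ig(z_i),\qquad
\mu_k=\mathbb E_\sigma W_k=2^{-k/2}\,m\,\widehat{\mathfrak R}_m(\mathcal G_k(S)).$$
Set $\mu_k=0$ for an empty class. Then $e^{2\lambda T}\le1+\sum_ke^{2\lambda W_k}$, where the sum is over the non-empty classes. On $\mathcal G_k(S)$, we have $\sum_ig(z_i)^2\le2^{k+1}$, so Lemma 6 gives
$$\mathbb E_\sigma e^{2\lambda W_k}\le e^{2\lambda\mu_k+8\lambda^2}\le e^{\mu_k^2/32+40\lambda^2}.$$

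For $k\le\log_2m$, we have $\mathbb E_Se^{\mu_k^2/32}\le e^{\mathfrak r_m(\mathcal G)}$ by definition. A larger $k$ occurs only if $2^k=m+1$. In that case every $g\in\mathcal G_k(S)$ equals 1 on $S$, so $\mu_k=0$ and the same bound holds. Since $K+2\le4\log_2m\le8\log m$,
$$\mathbb Ee^{2\lambda T(S,\sigma)}\le8(\log m)\,e^{\mathfrak r_m(\mathcal G)+40\lambda^2}.$$
By (8) and Markov's inequality, for every $t>0$,
$$\mathbb P\big[\Delta>\sqrt2+t\big]\le16(\log m)\,e^{\mathfrak r_m(\mathcal G)+40\lambda^2-\lambda t}.$$
For $t=\sqrt{160B}$ and $\lambda=t/80$, the right side equals $\delta$. Hence, with probability at least $1-\delta$,
$$2\Delta^2\le\big(2+\sqrt{320B}\big)^2\le400B.$$
The theorem follows from (1), since $400^{1-1/\alpha}\le20$. ∎
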